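\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof of the Bridge-Block Decomposition for MTP$_2$ Gaussian Graphical Models via Marginalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Ying and Palomar on estimating a Gaussian precision matrix under multivariate total positivity of order two (MTP$_2$). The theorem expresses the penalized likelihood estimator through sub-problems on the clusters of the thresholded sample covariance graph and closed forms on its bridges. The original proof assembles a candidate matrix and inverts it by products along paths. We start from the optimum instead, and show that (1) one Schur complement identifies the entries on clusters and on bridges alike, and (2) one linear equation per row then gives the diagonal. The proof is self-contained and needs no explicit inverse of the estimator and no induction. It also yields a finer decomposition, at cut vertices.
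\end{abstract}

\section{Introduction}

A Gaussian graphical model records the conditional independences among $p$ variables in the zeros of their precision matrix \cite{lauritzen1996}. The distribution is MTP$_2$ when this matrix has no positive entry off the diagonal. Estimation under this constraint is a convex log-determinant program \cite{slawski2015,lauritzen2019}, which is expensive when $p$ is large.

Wang, Ying and Palomar \cite[Theorem 3.3]{wang2023} discovered that the program splits exactly along the bridges of a graph obtained by thresholding the sample covariance. Their formula for the solution is brief, but its verification is a long entrywise computation. Our aim is to remove that computation. We make three contributions.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We show that estimation commutes with marginalization onto a vertex set whenever each component of the rest of the graph touches that set in at most one vertex.
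\item We deduce the theorem of \cite{wang2023} under its original hypotheses. The only inverse we evaluate is that of a $2\times2$ matrix.
\item We note that the same proof splits the program at cut vertices, which can help even when there is no bridge.
\end{itemize}

\subsection{Notation and Organization}

Graphs are simple and undirected, with vertex set $\cV=\{1,\dots,p\}$. We use the following conventions.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \textbf{Sub-matrices.} $\bm{X}_{\cA,\cD}$ has rows in $\cA$ and columns in $\cD$, and $\bm{X}_{\cA}=\bm{X}_{\cA,\cA}$. Rows and columns always keep their labels from $\cV$.
\item \textbf{Orders.} $\bm{X}\geq\bm{Y}$ is meant entrywise, and $\bm{X}\succ\bm{0}$ means symmetric positive definite.
\item \textbf{Deletion and adjacency.} $G-\cA$ is the graph $G$ with the vertices in $\cA$ deleted. A set is adjacent to a vertex if one of its members is.
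\end{itemize}

Section \ref{sec:problem} sets up the problem and reviews earlier work. Section \ref{sec:method} states the results, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Problem Formulation and Related Works}
\label{sec:problem}

\subsection{Problem Formulation}

Let $\bm{S}$ be a $p\times p$ sample covariance matrix, and let $\boldsymbol{\Lambda}\geq\bm{0}$ be a symmetric matrix of penalty weights with zero diagonal. For non-empty $\cA\subseteq\cV$, let
\[
\cM^{\cA}=\{\bm{X}\in\mathbb{R}^{\cA\times\cA}\mid \bm{X}\succ\bm{0},\ X_{ij}\leq0\text{ for }i\neq j\}
\]
be the set of positive definite $M$-matrices indexed by $\cA$. The estimator $\bTheta^\star$ solves
\begin{equation}
\label{eq:problem}
\underset{\bTheta\in\cM^{\cV}}{\mathsf{minimize}}\quad-\log\det\bTheta+\langle\bTheta,\bm{S}\rangle+\sum_{i\neq j}\Lambda_{ij}|\Theta_{ij}|.
\end{equation}
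Put $\bm{C}=\bm{S}-\boldsymbol{\Lambda}$. On $\cM^{\cV}$ the last two terms add up to $\langle\bTheta,\bm{C}\rangle$. We therefore define the \emph{sub-problem} on $\cA$ and its solution by
\begin{equation}
\label{eq:sub}
\bTheta^{\cA}=\arg\min_{\bm{X}\in\cM^{\cA}}f_{\cA}(\bm{X}),\qquad f_{\cA}(\bm{X})=-\log\det\bm{X}+\langle\bm{X},\bm{C}_{\cA}\rangle,
\end{equation}
so that $\bTheta^\star=\bTheta^{\cV}$. For $i\neq j$ let $T_{ij}=\max(C_{ij},0)$. The \emph{thresholded graph} $G=(\cV,\cE)$ has an edge $(i,j)$ exactly when $T_{ij}>0$. Our standing hypothesis is that of \cite{wang2023}.

\begin{assumption}
\label{assumption}
The diagonal of $\bm{S}$ is positive, and $S_{ij}<\sqrt{S_{ii}S_{jj}}$ whenever $i\neq j$.
\end{assumption}

The first clause is implicit in \cite{wang2023}. It follows from the second if $p\geq2$, and it is necessary for a minimizer to exist if $p=1$. Under the assumption every $\bTheta^{\cA}$ exists and is unique (Lemma \ref{lem:basic}).

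\subsection{Related Works}

Slawski and Hein \cite{slawski2015} established existence, uniqueness and the optimality conditions for the unpenalized estimator. Lauritzen, Uhler and Zwiernik \cite{lauritzen2019} simplified the existence proof, bounded the support of the estimator, and found explicit solutions in certain cases involving block graphs. For Problem \eqref{eq:problem}, Pavez, Egilmez and Ortega \cite{pavez2018} showed that the graph of $\bTheta^\star$ lies inside $G$ and has the same components, and they gave a closed form for acyclic $G$. Wang, Ying and Palomar \cite{wang2023} extended this to arbitrary $G$. Theirs is the only proof of the general theorem that we know. A recent alternative route to sparse MTP$_2$ models is spectral sparsification \cite{echave2026}, which approximates the estimator.

Our main idea is borrowed from \emph{collapsibility}, developed by Asmussen and Edwards \cite{asmussen1983} and Frydenberg \cite{frydenberg1990}. For a prescribed graph and no sign constraints, maximum likelihood estimation commutes with marginalization onto $\cA$ if every component outside $\cA$ has a complete boundary. The underlying description of the entries that a Schur complement can change is also familiar from Kron reduction \cite{dorfler2013}. We use none of these results as a black box.

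We add two observations to this background. First, collapsibility survives the sign constraints and the penalty when each boundary has at most one vertex, although it can fail for larger complete boundaries (Appendix \ref{app:extensions}). Second, the diagonal corrections never have to be tracked, because complementary slackness recovers them at the end.

\section{Proposed Proof}
\label{sec:method}

Section \ref{sec:bridges} isolates a property that clusters and bridges share. Section \ref{sec:main} states the theorem and the key step, and Section \ref{sec:connection} relates them to known formulas.

\subsection{Bridges, Clusters and Singly Attached Sets}
\label{sec:bridges}

A \emph{bridge} is an edge that lies on no cycle. Let $\cB$ be the set of bridges of $G$. The \emph{clusters} $\cV_1,\dots,\cV_K$ are the vertex sets of the components of $(\cV,\cE\setminus\cB)$, and together they form the \emph{bridge-block decomposition}. Thus an edge of $G$ joins two different clusters if and only if it is a bridge.

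Call a non-empty set $\cA\subseteq\cV$ \emph{singly attached} if every component of $G-\cA$ is adjacent to at most one vertex of $\cA$.

\begin{lemma}
\label{lem:graph}
Every cluster is singly attached, and so is the pair of endpoints of every bridge.
\end{lemma}

\begin{proof}
Let $\cA$ be such a set, and suppose that a component of $G-\cA$ is adjacent to distinct $u,v\in\cA$. Since $\cA$ induces a connected subgraph, we obtain a cycle by going from $u$ to $v$ through that component and returning inside $\cA$. If $\cA$ is a cluster, the edge by which the cycle leaves $\cA$ is a bridge. Otherwise the return edge $(v,u)$ is a bridge. Both are impossible.
\end{proof}

\subsection{Main Results}
\label{sec:main}

Write $\widehat{\bTheta}_k=\bTheta^{\cV_k}$ for the solution on the $k$-th cluster.

\begin{theorem}[{Wang, Ying and Palomar \cite[Theorem 3.3]{wang2023}}]
\label{thm:main}
If Assumption \ref{assumption} holds, the unique solution of Problem \eqref{eq:problem} has entries
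\begin{equation}
\label{eq:main}
\Theta^\star_{ij}=
\begin{cases}
[\widehat{\bTheta}_k]_{ii}+\zeta_i & \text{if }i=j\in\cV_k,\\
[\widehat{\bTheta}_k]_{ij} & \text{if }i\neq j\text{ and }i,j\in\cV_k,\\
-T_{ij}\big/(S_{ii}S_{jj}-T_{ij}^2) & \text{if }(i,j)\in\cB,\\
0 & \text{otherwise},
\end{cases}
\end{equation}
where, with an empty sum read as zero,
\[
\zeta_i=\frac{1}{S_{ii}}\sum_{m:\,(i,m)\in\cB}\frac{T_{im}^2}{S_{ii}S_{mm}-T_{im}^2}.
\]
\end{theorem}

\noindent\textbf{Comments:} The third line of \eqref{eq:main} is the off-diagonal entry of the solution of the sub-problem on $\{i,j\}$. The second and third lines therefore say the same thing: an off-diagonal entry can be computed on a singly attached set. That is our key step.

\begin{theorem}
\label{thm:marginal}
If Assumption \ref{assumption} holds and $\cA$ is singly attached, then
\[
(\bTheta^{\cA})^{-1}=[(\bTheta^\star)^{-1}]_{\cA}\qquad\text{and}\qquad\Theta^{\cA}_{ij}=\Theta^\star_{ij}\quad\text{for all distinct }i,j\in\cA.
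\]
\end{theorem}

The reason is that marginalizing out a component of $G-\cA$ changes at most one entry of the remaining precision matrix, and that entry is on the diagonal. The optimality conditions thus pass to $\cA$ unchanged. Appendix \ref{app:marginal} gives the proof. Appendix \ref{app:main} deduces Theorem \ref{thm:main}, reading the diagonal from the identity $\sum_jC_{ij}\Theta^\star_{ij}=1$.

\medskip
\noindent\textbf{Where MTP$_2$ is used:} The sign constraints make the penalty linear. They also force the off-diagonal entries of $\bTheta^\star$ to vanish outside $G$, so that a separation visible in the data is a separation of the optimum.

\medskip
\noindent\textbf{Comparison with the original proof:} The argument in \cite[Appendices A and B]{wang2023} takes \eqref{eq:main} as a candidate and certifies it. Starting from the optimum removes each of its three stages.
\begin{itemize}[leftmargin=*,itemsep=0pt]
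\item \textbf{No path products.} There, an inverse is built from ordered sequences of bridges, shown to factorize, and multiplied against the candidate in one diagonal and three off-diagonal cases. Here the covariances between distant clusters are never computed.
\item \textbf{No feasibility check for \eqref{eq:main}.} There, positive definiteness is derived from the explicit inverse and a characterization of $M$-matrices. Here $\bTheta^\star$ is feasible by definition.
\item \textbf{No case analysis for optimality.} There, the conditions are checked on each type of entry. Here the conditions for a sub-problem are a subset of those for the full problem.
\end{itemize}

\subsection{Connection to Existing Research}
\label{sec:connection}

For acyclic $G$ every cluster is a singleton $\{i\}$ with solution $1/S_{ii}$, and \eqref{eq:main} becomes the closed form of \cite{pavez2018}. In the other direction, Theorem \ref{thm:marginal} gives more than \eqref{eq:main}. A \emph{biconnected block} of $G$ is the vertex set of a maximal connected subgraph that has no cut vertex of its own. Bridges and isolated vertices are included.

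\begin{corollary}
\label{cor:blocks}
Let Assumption \ref{assumption} hold, let $\cA_1,\dots,\cA_L$ be the biconnected blocks of $G$, and let $b_i$ be the number of them that contain $i$. With $[\,\cdot\,]^0$ denoting padding by zeros to size $p\times p$,
\begin{equation}
\label{eq:blocks}
\bTheta^\star=\sum_{\ell=1}^{L}[\bTheta^{\cA_\ell}]^0-\operatorname{diag}\Big(\frac{b_1-1}{S_{11}},\dots,\frac{b_p-1}{S_{pp}}\Big).
\end{equation}
\end{corollary}

This is the analogue for Problem \eqref{eq:problem} of the classical decomposition of maximum likelihood estimates along separators \cite{frydenberg1989,lauritzen1996}. It is proved in Appendix \ref{app:extensions}. For example, let $G$ consist of $q$ triangles glued at one vertex. Theorem \ref{thm:main} leaves a single problem on $2q+1$ vertices, while \eqref{eq:blocks} leaves $q$ problems on three vertices each.

\section{Conclusions and Discussions}
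\label{sec:conclusion}

The bridge-block decomposition is a collapsibility property of the MTP$_2$ estimator. Clusters and bridges are singly attached, so their off-diagonal entries can be computed locally, and these entries determine the diagonal. The path-product formula for the full covariance matrix \cite[Theorem 3.4]{wang2023} is not needed, and we do not reprove it. We have run no experiments, so the practical gain from splitting at cut vertices remains to be measured.

\appendix

\section*{Appendix}

Appendices \ref{app:marginal} and \ref{app:main}, with Lemma \ref{lem:graph}, form the whole proof of Theorem \ref{thm:main}. Appendix \ref{app:extensions} is not needed for it. Assumption \ref{assumption} is in force throughout.

\section{Proof of Theorem \ref{thm:marginal}}
\label{app:marginal}

\subsection{Standard Properties}

The next lemma is known: see \cite[Theorem 1 and Section 2.2]{slawski2015} for (a) and \cite[Theorem 1]{pavez2018} for (b). We prove it only to be self-contained. As in \cite{lauritzen2019}, existence comes from dominating the data by a positive definite matrix with the same diagonal.

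\begin{lemma}
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=0pt]
\item Each sub-problem \eqref{eq:sub} has a unique solution. A matrix $\bm{X}\in\cM^{\cA}$ is that solution if and only if
\begin{equation}
\label{eq:kkt}
[\bm{X}^{-1}]_{ij}\geq C_{ij}\quad\text{for all }i,j\in\cA,\qquad\text{with equality whenever }X_{ij}\neq0.
\end{equation}
\item If $i\neq j$ and $(i,j)\notin\cE$, then $\Theta^\star_{ij}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\bm{s}=(\sqrt{S_{ii}})_{i\in\cA}$, and choose $\rho\in[0,1)$ with $C_{ij}\leq\rho s_is_j$ for all distinct $i,j\in\cA$. For $\bm{X}\in\cM^{\cA}$, the signs of the off-diagonal entries give
\[
\langle\bm{X},\bm{C}_{\cA}\rangle\geq\rho\,\bm{s}^\top\bm{X}\bm{s}+(1-\rho)\sum_{i\in\cA}S_{ii}X_{ii}\geq c\operatorname{tr}\bm{X},\qquad c=(1-\rho)\min_iS_{ii}>0.
\]
Hence $f_{\cA}(\bm{X})\geq\sum_\lambda(c\lambda-\log\lambda)$, summed over the eigenvalues of $\bm{X}$. On a sublevel set, the eigenvalues thus stay in a compact subset of $(0,\infty)$. So the sublevel sets are compact and a minimizer exists. It is unique by strict convexity. Since $\bm{X}\succ\bm{0}$ is an open condition, $\bm{X}$ is optimal exactly when the gradient $\bm{C}_{\cA}-\bm{X}^{-1}$ is non-positive at the active constraints $X_{ij}=0$ and vanishes elsewhere. This is \eqref{eq:kkt}.

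(b) Let $\delta$ be the largest eigenvalue of $\bTheta^\star$. The matrix $\bm{N}=\bm{I}-\bTheta^\star/\delta$ has non-negative entries and eigenvalues in $[0,1)$, so $(\bTheta^\star)^{-1}=\delta^{-1}\sum_{t\geq0}\bm{N}^t\geq\bm{N}/\delta$. If $\Theta^\star_{ij}<0$, then \eqref{eq:kkt} gives $C_{ij}=[(\bTheta^\star)^{-1}]_{ij}\geq N_{ij}/\delta>0$, and so $(i,j)\in\cE$.
\end{proof}

\subsection{The Marginalization Step}

\begin{proof}[Proof of Theorem \ref{thm:marginal}]
Let $\bm{R}=(\bTheta^\star)^{-1}$ and $\bm{X}=(\bm{R}_{\cA})^{-1}\succ\bm{0}$. By Lemma \ref{lem:basic}(b), $\bTheta^\star_{\cV\setminus\cA}$ is block diagonal over the components $\cD$ of $G-\cA$. The Schur complement formula therefore reads
\[
\bm{X}=\bTheta^\star_{\cA}-\sum_{\cD}\bTheta^\star_{\cA,\cD}\,(\bTheta^\star_{\cD})^{-1}\,(\bTheta^\star_{\cA,\cD})^\top.
\]
Since $\cA$ is singly attached, Lemma \ref{lem:basic}(b) also shows that each $\bTheta^\star_{\cA,\cD}$ has at most one non-zero row. Every term of the sum is then diagonal, so $\bm{X}$ and $\bTheta^\star_{\cA}$ agree off the diagonal. In particular $\bm{X}\in\cM^{\cA}$, and the two matrices have the same zero pattern. As $\bm{X}^{-1}=\bm{R}_{\cA}$, condition \eqref{eq:kkt} for $\bm{X}$ is condition \eqref{eq:kkt} for $\bTheta^\star$ restricted to $i,j\in\cA$. Hence $\bm{X}=\bTheta^{\cA}$.
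\end{proof}

\section{Proof of Main Results}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Off-diagonal entries.} By Lemma \ref{lem:graph}, Theorem \ref{thm:marginal} applies to clusters and to the endpoints of bridges. With $\cA=\cV_k$ it gives the second line of \eqref{eq:main}. With $\cA=\{i,j\}$ and $(i,j)\in\cB$, we have $0<T_{ij}=C_{ij}<\sqrt{S_{ii}S_{jj}}$, so
\[
(\bm{C}_{\cA})^{-1}=\frac{1}{S_{ii}S_{jj}-T_{ij}^2}\begin{pmatrix}S_{jj}&-T_{ij}\\-T_{ij}&S_{ii}\end{pmatrix}\in\cM^{\cA}.
\]
This matrix satisfies \eqref{eq:kkt} with equality, so it is $\bTheta^{\cA}$, which gives the third line. The remaining pairs $i\neq j$ are not edges of $G$, and Lemma \ref{lem:basic}(b) gives the fourth line.

\emph{Diagonal entries.} For any $\cA$ and any $i\in\cA$, the equality case of \eqref{eq:kkt} gives
\begin{equation}
\label{eq:row}
\sum_{m\in\cA}C_{im}\Theta^{\cA}_{im}=\sum_{m\in\cA}[(\bTheta^{\cA})^{-1}]_{im}\Theta^{\cA}_{mi}=1.
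\end{equation}
Let $i\in\cV_k$, and subtract \eqref{eq:row} for $\cA=\cV_k$ from \eqref{eq:row} for $\cA=\cV$. The terms with $m\in\cV_k\setminus\{i\}$ cancel, leaving
\[
S_{ii}\big(\Theta^\star_{ii}-[\widehat{\bTheta}_k]_{ii}\big)=-\sum_{m\notin\cV_k}C_{im}\Theta^\star_{im}=\sum_{m:\,(i,m)\in\cB}\frac{T_{im}^2}{S_{ii}S_{mm}-T_{im}^2}=S_{ii}\zeta_i.
\]
This is the first line of \eqref{eq:main}.
\end{proof}

\section{Extensions and Discussions}
\label{app:extensions}

\subsection{Extension to cut vertices}

\begin{proof}[Proof of Corollary \ref{cor:blocks}]
Recall that two biconnected blocks share at most one vertex, and that every edge and every cycle lies within one block. Each block $\cA$ is singly attached. Otherwise the construction in Lemma \ref{lem:graph} would give a cycle with two vertices in $\cA$ and a vertex outside it, and the block containing that cycle would be a different block meeting $\cA$ twice.

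Let $\bm{Y}$ be the right-hand side of \eqref{eq:blocks}, and let $i\neq j$. If $i$ and $j$ share a block, that block is unique, and $Y_{ij}=\Theta^\star_{ij}$ by Theorem \ref{thm:marginal}. If not, both entries vanish, the latter by Lemma \ref{lem:basic}(b). Finally, \eqref{eq:row} gives
\[
\sum_mC_{im}Y_{im}=b_i-(b_i-1)=1=\sum_mC_{im}\Theta^\star_{im}.
\]
Since $C_{ii}>0$, the diagonals agree as well.
\end{proof}

\subsection{Failure for larger boundaries}

The hypothesis of Theorem \ref{thm:marginal} cannot be relaxed to the complete boundaries of classical collapsibility. Take $\boldsymbol{\Lambda}=\bm{0}$ and
\[
\bm{S}=\begin{pmatrix}1&\frac1{10}&\frac12\\[2pt]\frac1{10}&1&\frac12\\[2pt]\frac12&\frac12&1\end{pmatrix},\qquad
\bm{R}=\begin{pmatrix}1&\frac14&\frac12\\[2pt]\frac14&1&\frac12\\[2pt]\frac12&\frac12&1\end{pmatrix},\qquad
\bm{R}^{-1}=\frac13\begin{pmatrix}4&0&-2\\0&4&-2\\-2&-2&5\end{pmatrix}.
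\]
By \eqref{eq:kkt}, $\bTheta^\star=\bm{R}^{-1}$. The graph $G$ is a triangle, so for $\cA=\{1,2\}$ the single outside vertex has a complete boundary. Yet $\bTheta^{\cA}=(\bm{S}_{\cA})^{-1}$, so that $(\bTheta^{\cA})^{-1}\neq\bm{R}_{\cA}$ and $\Theta^{\cA}_{12}<0=\Theta^\star_{12}$.

\end{document}
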